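# The Price of Two-Sided Coverage: Sharp Size Lower Bounds for Kandinsky Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction can keep coverage close to a target level, from both sides, in each of many groups. For groups determined by the covariates, the oracle conditional sets meet this requirement however many groups there are. Kandinsky conformal prediction extends the guarantee to fractional groups, defined by an unobserved attribute, and its authors observed that the sets of one variant grow with the number of groups. We prove that the guarantee itself can force such growth, and we determine the growth with sharp constants. For $k$ groups with Laplace noise of distinct, comparable scales $\tau_1,\dots,\tau_k$, exact coverage $1-\alpha$ requires expected length $(4+o(1))(1-\alpha)\sum_j\tau_j$, even if the scales are almost equal. Coverage of at least $1-\alpha$ requires only bounded length. More generally, we give a lower bound for any groups that differ by a temperature, at every coverage tolerance, and match it for standard noise laws. With Pareto labels, the known coverage rates force sets that grow polynomially in the calibration size, with a sharp exponent given by an elliptic integral.

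## 1 Introduction

Conformal prediction (Vovk et al., 2005) uses a predictor $f$ and $n$ calibration samples to produce a set $\mathcal C(X)$ that contains the label $Y$ with probability about $1-\alpha$. Since average coverage can hide disparities, one often asks for the same level in every group. If $Z\in[k]$ denotes the group, the requirement is

$$
\big|\,\mathbb P[Y\in\mathcal C(X)\mid Z=j]-(1-\alpha)\,\big|\le\epsilon\qquad\text{for all }j\in[k].\tag{1}
$$

When groups are functions of $X$, quantile regression achieves (1), even for overlapping groups (Jung et al., 2023; Gibbs et al., 2025a). Adding groups then has a limited effect on the smallest possible size, because a set with exact coverage given $X$ satisfies all such constraints at once.

Bairaktari, Wu and Wu (2025), henceforth BWW, allow membership to depend on both $X$ and $Y$. In particular, they handle an unobserved $Z$ by regressing on its posterior probabilities. For fixed groups they obtain $\epsilon=O(n^{-1/2})$ with high probability, and $\epsilon=O(1/n)$ in expectation with a test-time algorithm. Their theorems do not bound set size. In their income experiment, size is stable when the posterior is computed from $(X,Y)$, but grows with $k$ when it is computed from $(f(X),Y)$. Could a better score or algorithm keep the guarantee and remove the growth?

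We show that in general it cannot. The reason is that two-sided constraints can be subtracted from one another, so a set that satisfies them also covers signed mixtures of the groups. Suppose the absolute residual in group $j$ is exponential with mean $\tau_j$. The survival function of a *sum* of such residuals, one from each group, is a linear combination of the $k$ group densities. An exactly valid set must therefore cover a distribution about $k$ times wider than any actual group.

We make three contributions.

1. For groups that differ by a temperature, we lower bound the size of every prediction set satisfying (1). The bound holds for every base distribution and even for algorithms that know the distribution. For Gaussian, Laplace and similar noise, it is asymptotically exact for every configuration of groups and every tolerance.

2. We find the worst-case tradeoff between size and tolerance. With $O(\log n)$ groups, the rates of BWW force length of order $\log n$ for Laplace noise and a power of $n$ for Pareto labels.

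3. We separate the $(X,Y)$ and $(f(X),Y)$ settings by a factor of order $k$. We also give a sharp bound for Gaussian groups with different means, and a bound for arbitrary softmax classifiers.

### 1.1 Related Work

Equalized coverage with an observed attribute is due to Romano et al. (2020). Areces et al. (2024) and Duchi (2025) study how quickly group coverage errors can vanish. Barber et al. (2021) prove length lower bounds for one-sided, distribution-free coverage. These lower bounds come from not knowing the distribution, whereas ours persist when it is known.

Bao et al. (2026) minimize the mean squared coverage error when the attribute is masked at test time. Hou and Zhang (2024) quantify the cost of group-blindness in fair binary classification. Cresswell et al. (2024) show that equalizing coverage can increase other disparities. We are not aware of an earlier rate for the size forced by (1) as the number of unobserved groups grows.

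The closest classical notion is a *similar region*, a set with the same probability under every distribution in a family. Such regions exist for finite atomless families (Neyman, 1946), while a boundedly complete family admits only trivial similar tests (Lehmann and Scheffé, 1950). Our results quantify the passage between these two facts.

Our tools come from approximation theory: inequalities for exponential sums (Borwein and Erdélyi, 1995), the Malmquist–Takenaka basis, Fekete points and Green potentials (Saff and Totik, 1997), and the transform of Bargmann (1961). When the group parameters coalesce, our cutoffs reduce to those of Mhaskar and Saff (1985) for weighted polynomials. We claim no novelty for these tools.

## 2 Preliminaries

Fix $\alpha\in(0,1)$. Let $\lambda$ be Lebesgue or counting measure on $\mathcal Y$, and let $\nu=P_X\otimes\lambda$. We write $p_j$ for the density of $(X,Y)$ given $Z=j$ with respect to $\nu$. A randomized prediction set is described by its *rule* $c(x,y)=\mathbb P[y\in\mathcal C(x)]\in[0,1]$. Its expected size is $\operatorname{size}(c)=\int c\,d\nu$.

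**Definition 2.1 (Validity).** A rule is *$\epsilon$-valid* if $|\int c\,p_j\,d\nu-(1-\alpha)|\le\epsilon$ for all $j$. We write $\mathrm{OPT}_\epsilon$ for the infimum of the sizes of $\epsilon$-valid rules.

If an algorithm satisfies (1) on average over the calibration data, then its averaged rule is $\epsilon$-valid, so its expected size is at least $\mathrm{OPT}_\epsilon$. If it satisfies (1) conditionally on the data, the bound holds for each dataset on which it succeeds.

**Definition 2.2 (Tempered Groups).** The groups are *tempered* if

$$p_j=e^{-H/\tau_j}/N_j$$

for a function $H(x,y)\ge0$, distinct temperatures $\tau_j\in[r,1]$ with $0<r<1$, and normalizing constants $N_j$. We write $V(t)=\nu\{H\le t\}$.

The restriction $\tau_j\le1$ only fixes the scale of $H$. Algorithms may use any score, related to $H$ or not.

A positive tolerance makes some groups redundant. The next definition counts those that remain.

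**Definition 2.3 (Reach).** Let $\rho_{ij}=|\tau_i-\tau_j|/(\tau_i+\tau_j)$. For nonempty $J\subseteq[k]$, put

$$T(J)=2\sum_{j\in J}\tau_j,\qquad \Delta(J)=\min_{j\in J}\prod_{i\in J\setminus\{j\}}\rho_{ij}.$$

The *reach* at tolerance $\epsilon\in[0,1)$ is $T_\epsilon=\max\{T(J):\Delta(J)\ge\epsilon\}$. In particular, $T_0=2\sum_{j=1}^k\tau_j$.

We use the following standard form of the Schwarz lemma.

**Lemma 2.4.** *Let $F$ be analytic with $|F|\le M$ on $\{\operatorname{Re}s>\sigma\}$, and let it vanish at distinct real points $\theta_j>\sigma$. Then for real $s>\sigma$,*

$$|F(s)|\le M\prod_j\frac{|s-\theta_j|}{s+\theta_j-2\sigma}.$$

## 3 The Price of Two-Sided Coverage

This section states the results for tempered groups and then specializes them. Appendix A contains the proofs.

Our main theorem says that a valid rule can be essentially no smaller than one that includes each label with $H\le T_\epsilon$ with probability $1-\alpha$.

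**Theorem 3.1.** *Consider tempered groups, and let $T=T_\epsilon$.*

*(a) If $T$ exceeds a constant depending only on $\alpha$ and $r$, then*

$$\mathrm{OPT}_\epsilon\ \ge\ (1-\alpha-1/T)\,V\big(T-2T^{2/3}\big).$$

*(b) Suppose $V(t)=vt^\gamma$ for some $v,\gamma>0$. If $T$ exceeds a constant depending only on $\alpha$, $r$ and $\gamma$, then*

$$\mathrm{OPT}_\epsilon\ \le\ (1-\alpha+1/T)\,V\big(T+2T^{2/3}\big).$$

*This bound is achieved by a rule supported on $\{H\le T+2T^{2/3}\}$. Hence $\mathrm{OPT}_\epsilon=(1-\alpha+o(1))V(T_\epsilon)$ as $T_\epsilon\to\infty$.*

The proof studies the span of the functions $e^{-t/\tau_j}$ for $j\in J$. This span contains a function with values in $[0,1]$ that stays near $1$ almost up to $T(J)$, which gives (a). Conversely, every function in the span is negligible shortly after $T(J)$, which gives (b) by duality. The quantity $\Delta(J)$ controls how much the tolerance is amplified when constraints are combined.

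The largest possible reach at a given tolerance involves the complete elliptic integral

$$K(r)=\int_0^1\frac{du}{\sqrt{(1-u^2)(1-r^2u^2)}}.$$

**Theorem 3.2.** *Fix $r$. As $\epsilon\to0$, the supremum of $T_\epsilon$ over all finite sets of temperatures in $[r,1]$ is*

$$(1+o(1))\,\frac{\ln(1/\epsilon)}{K(r)}.$$

*This value is achieved with $O(\log(1/\epsilon))$ groups.*

The dependence on $r$ is weak: $K(r)$ tends to $\pi/2$ as $r\to0$, and $K(0.99)\approx3.36$.

For exact coverage there is also an elementary bound valid for every $k$. It loses a factor of two in the reach.

**Proposition 3.3.** *For tempered groups and independent standard exponential variables $E_j$,*

$$\mathrm{OPT}_0\ge(1-\alpha)\,\mathbb E\,V(\tau_1E_1+\dots+\tau_kE_k).$$

### 3.1 Applications

**Regression.** Let $Y=f(X)+R$, where $X$ is independent of $(R,Z)$. We compare $\mathrm{OPT}_\epsilon$ with the length that suffices for coverage of at least $1-\alpha$ in every group. Below, $z_u$ is the standard normal $u$-quantile and $a>0$ is fixed.

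**Corollary 3.4.** *For fixed $r$, the following hold as $T_\epsilon\to\infty$.*

| Law of $R$ in group $j$ | $\mathrm{OPT}_\epsilon$ | Length sufficient for one-sided coverage |
|---|---|---|
| Laplace with scale $\tau_j$ | $(2+o(1))(1-\alpha)\,T_\epsilon$ | $2\ln(1/\alpha)$ |
| Centered Gaussian with variance $\tau_j$ | $(1+o(1))(1-\alpha)\sqrt{8T_\epsilon}$ | $2z_{1-\alpha/2}$ |
| Pareto, $\mathbb P[R>u]=u^{-a/\tau_j}$ for $u\ge1$ | $\exp\big((1+o(1))\,T_\epsilon/a\big)$ | $\alpha^{-1/a}$ |

At $\epsilon=0$, the three sizes are $\Theta(k)$, $\Theta(\sqrt k)$ and $e^{\Theta(k)}$.

**Growth with the Calibration Size.** A guarantee that tightens with $n$ can force the sets to expand with $n$.

**Corollary 3.5.** *Let $\epsilon_n=n^{-b+o(1)}$ with $b>0$. For each large $n$, there are $O(\log n)$ equally likely groups with temperatures in $[r,1]$ on which every algorithm satisfying (1) with $\epsilon=\epsilon_n$ has expected size at least*

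$$\Big(\frac{2b(1-\alpha)}{K(r)}-o(1)\Big)\ln n\quad\text{(Laplace)},\qquad n^{\,b/(aK(r))-o(1)}\quad\text{(Pareto)}.$$

*No choice of temperatures in $[r,1]$ gives a larger leading constant or exponent.*

For such groups, Corollary 3.4 of BWW gives $b=1/2$ and their Theorem 4.1 gives $b=1$. Neither rate can be accompanied by a size bound within a constant factor of the one-sided optimum, whatever the algorithm.

**Long-Tailed Classification.** Take $50{,}000$ labels with $H(y)=2\ln y$, any 31 distinct temperatures in $[0.99,1]$, and $\alpha=0.1$. The seven most likely labels cover at least $90\%$ of every group. The sum in Proposition 3.3 has mean at least $30.69$ and variance at most $31$, while $H\le21.64$. By Cantelli's inequality, the sum exceeds $21.64$ with probability at least $0.72$. Covering exactly $90\%$ of every group therefore takes more than $32{,}000$ labels on average.

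**Predictions versus Covariates.** Replacing $X$ by $f(X)$ can cost a factor of order $k$, even when $f$ is the true regression function.

**Corollary 3.6.** *Given $Z=j$, let $X$ be exponential with mean $\tau_j$, and let $Y$ be an independent centered Laplace variable with scale $\tau_j$. Let $f(X)=\mathbb E[Y\mid X]=0$. As $k\to\infty$, the optimal size among $0$-valid rules that depend only on $(f(x),y)$ is $(4+o(1))(1-\alpha)\sum_j\tau_j$. Among rules that depend on $(x,y)$, it is at most $2(1-\alpha)/\alpha$.*

This is the pattern that BWW report for their FY and XY variants. The corollary shows that the pattern can be unavoidable. We do not claim that their census data follow this model.

**Nearly Identical Groups.** When the temperatures almost coincide, a small set can satisfy (1) with a tiny positive $\epsilon$. The algorithms of BWW do not exploit this, because they depend only on the span of their basis.

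**Proposition 3.7.** *In the Laplace model of Corollary 3.4, let the scales be any distinct numbers in $[1/2,1]$. Run either BWW's quantile regression algorithm or their test-time algorithm with the basis $\Phi_j=\mathbb P[Z=j\mid X,Y]$. Use any score whose conditional distribution given $\Phi$ is continuous. For every $m\in[k]$, the expected size is at least*

$$(1-\alpha)m-10k\,4^m n^{-1/4}.$$

*In particular, if $k\le n^{1/8}$, it is at least $(1-\alpha)\min\{k,\lfloor\frac18\log_4n\rfloor\}-10$.*

## 4 Beyond Tempered Groups

We now treat two models outside Definition 2.2, with proofs in Appendix B. In the first, the groups differ in their means.

**Theorem 4.1.** *In the regression setting of Section 3.1, let $R\sim N(\mu_j,1)$ in group $j$, for distinct $\mu_j\in[-1,1]$. Uniformly over the means, as $k\to\infty$,*

$$\mathrm{OPT}_0=(1-\alpha+o(1))\sqrt{8k}.$$

In the second, the logits of a classifier depend arbitrarily on $x$, and each group has its own calibration temperature.

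**Theorem 4.2.** *Let $\mathcal Y$ be finite and let $X$ be independent of $Z$. Suppose that*

$$\mathbb P[Y=y\mid X=x,Z=j]=\frac{e^{-H(x,y)/\tau_j}}{\sum_{y'}e^{-H(x,y')/\tau_j}},$$

*where $0\le H\le\Lambda$ and the $\tau_j>0$ are distinct. Then every $0$-valid rule satisfies*

$$\Big|\frac{\operatorname{size}(c)}{|\mathcal Y|}-(1-\alpha)\Big|\le\sqrt2\,\prod_{j=1}^k\tanh\frac{\Lambda}{2\tau_j}.$$

For fixed $\Lambda$ and temperatures bounded below, the size converges exponentially fast in $k$ to that of a rule that ignores the classifier.

## A Proofs and Remarks from Section 3

### A.1 Proofs from Section 3

Write $\theta_j=1/\tau_j\in[1,1/r]$ and $\rho=(1-r)/(1+r)$. Then

$$\rho_{ij}=\frac{|\theta_i-\theta_j|}{\theta_i+\theta_j}\le\rho<1.$$

For a set $J$ of size $m$, we have $2rm\le T(J)\le2m$ and $\Delta(J)\le\rho^{m-1}$. Let $\mathcal E_J$ be the real span of $\{e^{-\theta_jt}\}_{j\in J}$, with the $L_2(0,\infty)$ norm $\|\cdot\|$. Define

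$$B(s)=\prod_{j\in J}\frac{\theta_j-s}{\theta_j+s}.$$

We first show that functions in $\mathcal E_J$ decay beyond $T(J)$.

**Lemma A.1.** *Let $h=\sum_{j\in J}\beta_je^{-\theta_jt}$. For all $j\in J$, $t\ge0$ and $\sigma\in[0,1/2]$,*

$$|\beta_j|\le\frac{\sqrt{2/r}\,\|h\|}{\Delta(J)},\qquad |h(t)|\le\sqrt{2m/r}\,\|h\|\,e^{-\sigma(t-T(J))+\sigma^3T(J)}.$$

*Proof.* Label $J$ as $1,\dots,m$ in any order. The Malmquist–Takenaka functions $e_1,\dots,e_m$, with Laplace transforms

$$\hat e_l(s)=\frac{\sqrt{2\theta_l}}{s+\theta_l}\prod_{i<l}\frac{\theta_i-s}{\theta_i+s},$$

form an orthonormal basis of $\mathcal E_J$. Only $e_m$ involves $e^{-\theta_mt}$, with a coefficient of modulus $\sqrt{2\theta_m}/\prod_{i<m}\rho_{im}$. Since the order is arbitrary, the first bound follows. Also $|e_l(0)|=\sqrt{2\theta_l}$, so Cauchy–Schwarz gives

$$|h(0)|\le\sqrt{2m/r}\,\|h\|.\tag{2}$$

The rational function $\hat h/B$ vanishes at infinity and has at most simple poles, located at the $\theta_j$. Hence $\hat h(s)=B(s)\hat g(-s)$ for some $g\in\mathcal E_J$. Since $|B|=1$ on the imaginary axis, $\|g\|=\|h\|$. On the line $\operatorname{Re}s=-\sigma$,

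$$|B(s)|\le\prod_j\frac{1+\tau_j\sigma}{1-\tau_j\sigma}\le e^{(\sigma+\sigma^3)T(J)},$$

because $\operatorname{artanh}x\le x+x^3$ on $[0,1/2]$. Plancherel's theorem on that line gives

$$\|e^{\sigma t}h\|\le e^{(\sigma+\sigma^3)T(J)}\|e^{-\sigma t}g\|\le e^{(\sigma+\sigma^3)T(J)}\|h\|.$$

Finally, apply (2) to the shift $h(t+\cdot)\in\mathcal E_J$, whose norm is at most $e^{-\sigma t}\|e^{\sigma\cdot}h\|$. ∎

Next we construct the function that certifies the lower bound.

**Lemma A.2.** *If $T=T(J)$ exceeds a constant depending only on $r$, there is $h_J=\sum_j\beta_je^{-\theta_jt}\in\mathcal E_J$ such that*

1. *$0\le h_J\le1$ on $[0,\infty)$, and $h_J\ge1-T^{-3}$ on $[0,T-T^{2/3}]$;*
2. *$\int_0^\infty h_J\le T+T^{2/3}+1$, and $\sum_j|\beta_j|\le T^2/\Delta(J)$.*

*Proof.* Let $\sigma=T^{-1/2}$ and $\ell=\lceil2\sqrt T\rceil+2$. For $t\ge0$, define

$$u(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\frac{B(s)\,e^{st}}{s(1-s)^\ell}\,ds.$$

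Close the contour to the left. The pole at $0$ has residue $1$, and the other enclosed poles are simple and lie at the $-\theta_j$. Thus $1-u\in\mathcal E_J$.

For $s=\sigma+i\xi$, put $x_j=2\tau_j\sigma/(1+\tau_j^2|s|^2)$. The $j$th factor of $|B(s)|^2$ equals $(1-x_j)/(1+x_j)\le e^{-2x_j}$. Using $1/(1+|s|^2)\ge1-\sigma^2-\ln(1+\xi^2)$, we obtain

$$|B(s)|\le e^{-T\sigma/(1+|s|^2)}\le e^{-T\sigma+T\sigma^3}(1+\xi^2)^{\sqrt T}.$$

The denominator satisfies

$$|s(1-s)^\ell|\ge\sigma(1-\sigma)^\ell(1+\xi^2)^{\sqrt T+1},$$

and $(1-\sigma)^{-\ell}=O(1)$. Integrating over $\xi$ gives $|u(t)|\le O(\sqrt T)\,e^{-(T-t)/\sqrt T}$. For large $T$, this is at most $T^{-3}/2$ on $I=[0,T-T^{2/3}]$.

Let $h^*$ be the best uniform approximation to $1$ on $I$ from $\mathcal E_J$. Its error $\delta$ satisfies $0<\delta\le T^{-3}/2$. A nonzero element of $\mathcal E_J$ has at most $m-1$ real zeros, so Chebyshev's alternation theorem applies: $|1-h^*|$ attains its maximum at $m+1$ points of $I$. At least $m-1$ of them are interior, and these exhaust the zeros of $(h^*)'\in\mathcal E_J$. Hence $h^*$ is monotone to the right of $I$. It also tends to $0$, so $h_J=h^*/(1+\delta)$ satisfies item 1.

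By Lemma A.1 with $\sigma=T^{-1/2}$, the integral of $h_J$ beyond $T+T^{2/3}$ is at most $\|h_J\|/T$ for large $T$. Therefore

$$\|h_J\|^2\le\int_0^\infty h_J\le T+T^{2/3}+\|h_J\|/T.$$

This gives $\|h_J\|\le2\sqrt T$ and the integral bound in item 2. The coefficient bound follows from Lemma A.1 and $m\le T/(2r)$. ∎

The upper bounds use the following duality step.

**Lemma A.3.** *Let $\delta\le\alpha$. Suppose that $\int_{A^c}|h|\,d\nu\le\delta\int_A|h|\,d\nu$ for every $h$ in the span of $\{p_j\}_{j\in J}$. Then some rule supported on $A$ and bounded by $1-\alpha+\delta$ has coverage exactly $1-\alpha$ in every group of $J$.*

*Proof.* The map $h|_A\mapsto\int_{A^c}h\,d\nu$ is a well-defined linear functional of norm at most $\delta$ on a subspace of $L_1(A,\nu)$. By Hahn–Banach, it is integration against some $g$ with $|g|\le\delta$. Take $c=(1-\alpha)(1+g)\mathbf 1_A$, which has values in $[0,1]$. ∎

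**Proof of Theorem 3.1(a).** Start from a set attaining $T=T_\epsilon$. It has at least $T/2$ elements, so $\epsilon\le\rho^{T/2-1}\le(1-\alpha)/2$ for large $T$.

Delete $\lceil5\ln T/\ln(1/\rho)\rceil$ of its elements and call the result $J$. Each deletion removes a factor of at most $\rho$ from every remaining product. Hence $\Delta(J)\ge\epsilon T^5$ and $T(J)\ge T-O(\log T)$.

Let $c$ be $\epsilon$-valid. Since $h_J(H)=\sum_j\beta_jN_jp_j$, Lemma A.2 gives

$$\Big|\int\big(c-(1-\alpha)\big)\,h_J(H)\,d\nu\Big|\le\epsilon\sum_j|\beta_j|N_j\le T^{-3}\max_jN_j.\tag{3}$$

By item 1 of the same lemma,

$$\operatorname{size}(c)\ge\int c\,h_J(H)\,d\nu\ge(1-\alpha)\big(1-T(J)^{-3}\big)V\big(T-2T^{2/3}\big)-T^{-3}\max_jN_j.$$

Since $p_j\le1/N_j$, validity also implies $\operatorname{size}(c)\ge(1-\alpha)N_j/2$ for every $j$. The last term is therefore $O(T^{-3})\operatorname{size}(c)$. Rearranging proves (a). ∎

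**Proof of Theorem 3.1(b).** We choose a subset of the groups, cover it exactly, and show that the other groups are then covered within $\epsilon$.

*Choosing the subset.* If $\epsilon=0$, take $J=[k]$. Otherwise, first choose $J\subseteq[k]$ to maximize

$$\epsilon^{-|J|}\prod_{i<j,\ i,j\in J}\rho_{ij}.\tag{4}$$

Removing an element cannot increase (4), so $\Delta(J)\ge\epsilon$ and $T(J)\le T$. Adding one cannot increase it either, so $\prod_{j\in J}\rho_{jl}\le\epsilon$ for every $l\notin J$.

Now add $\lceil(\gamma+1)\ln T/\ln(1/\rho)\rceil$ more groups, or all remaining groups if there are fewer. For large $T$, the resulting set has $m\le T/r$ elements and satisfies

$$T(J)\le T+T^{2/3},\qquad\prod_{j\in J}\rho_{jl}\le\epsilon T^{-\gamma-1}\quad\text{for }l\notin J.\tag{5}$$

*Covering $J$.* Let $L=T+2T^{2/3}$ and $M=\sqrt{2T}/r$. Take $h\in\mathcal E_J$ with $\|h\|=1$. Lemma A.1, with $\sigma=0$ and with $\sigma=T^{-1/2}$, gives $|h|\le M$ and

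$$|h(t)|\le O(M)\,e^{-T^{1/6}-(t-L)/\sqrt T}\qquad\text{for }t\ge L.$$

Thus $\int_L^\infty h^2\,dt$ and $\int_L^\infty|h|\,t^{\gamma-1}dt$ decay faster than any power of $T$, uniformly in $h$.

With $t_0=1/(4M^2)$, we have $\int_0^{t_0}h^2\le1/4$, so $\int_{t_0}^Lh^2\ge1/2$ for large $T$. It follows that

$$\int_0^L|h|\,t^{\gamma-1}dt\ge\frac{\min\{t_0^{\gamma-1},L^{\gamma-1}\}}{2M}\ge T^{-O(1)}.$$

The image of $\nu$ under $H$ is $v\gamma t^{\gamma-1}dt$. So Lemma A.3 applies with $A=\{H\le L\}$ and $\delta=1/T$. It yields a rule $c$ that is exact on $J$ and has the stated support and size.

*Covering the other groups.* Let

$$F(s)=\int\big(c-(1-\alpha)\big)e^{-sH}\,d\nu.$$

This function vanishes at $\theta_j$ for $j\in J$. On $\operatorname{Re}s>1/(2m)$ it is analytic and bounded by $v\Gamma(\gamma+1)(2m)^\gamma$. The coverage error of group $l\notin J$ is $F(\theta_l)/N_l$, where $N_l=v\Gamma(\gamma+1)\tau_l^\gamma$. Lemma 2.4, the bound $\theta_j+\theta_l\ge2$, and (5) give

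$$\frac{|F(\theta_l)|}{N_l}\le\Big(\frac{2m}r\Big)^\gamma\Big(1-\frac1{2m}\Big)^{-m}\prod_{j\in J}\rho_{jl}\le2\Big(\frac{2T}{r^2}\Big)^\gamma\epsilon T^{-\gamma-1}.$$

This is at most $\epsilon$ for large $T$. ∎

**Proof of Theorem 3.2.** Let $I=[1,1/r]$ and $\Omega=\{\operatorname{Re}s>0\}\setminus I$. The Schwarz–Christoffel map

$$s\mapsto\int_0^s\frac{du}{\sqrt{(1-u^2)(1-r^2u^2)}}$$

sends the first quadrant onto a rectangle of width $K(r)$. The positive imaginary axis goes to its left side, and $I$ goes to its right side. Let $\omega$ be the real part of this map divided by $K(r)$, extended by reflection in the real axis. Then $\omega$ is harmonic on $\Omega$, equals $1$ on $I$, and equals $0$ on the imaginary axis and at infinity.

For any set $J$ of temperatures, $U=-\ln|B|$ is also harmonic on $\Omega$ and vanishes on the imaginary axis and at infinity. As $s\downarrow0$,

$$\omega(s)=s/K(r)+O(s^3),\qquad U(s)=T(J)\,s+O(s^3).\tag{6}$$

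For the lower bound, maximize (4) over all finite sets of temperatures in $[r,1]$. A maximizer exists by compactness, since sets of size $m$ have value at most $\epsilon^{-m}\rho^{m(m-1)/2}$, which tends to $0$. Removing a point shows $\Delta(J)\ge\epsilon$, and hence $m=O(\log(1/\epsilon))$. Adding a point shows $|B|\le\epsilon$ on $I$. The maximum principle gives $U\ge\ln(1/\epsilon)\,\omega$ on $\Omega$. By (6), $T(J)\ge\ln(1/\epsilon)/K(r)$.

For the upper bound, take any $J$ with $\Delta(J)\ge\epsilon$. Again $m=O(\log(1/\epsilon))$. By partial fractions,

$$\frac1{B(s)}=(-1)^m+\sum_{j\in J}\frac{a_j}{s-\theta_j},\qquad|a_j|\le\frac{2\theta_j}{\Delta(J)}\le\frac2{r\epsilon}.$$

Fix $\eta\in(0,1)$. The region $\{\omega<1-\eta\}$ has positive distance from $I$, so $U\le(1+o(1))\ln(1/\epsilon)$ on its closure. The maximum principle in this region gives

$$U\le(1+o(1))\ln(1/\epsilon)\,\frac{\omega}{1-\eta}.$$

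Apply (6), and then let $\eta\to0$. ∎

**Proof of Proposition 3.3.** Let $G=\sum_j\tau_jE_j$ and $h(t)=\mathbb P[G\ge t]$. The Laplace transform $\prod_j(1+\tau_js)^{-1}$ of $G$ has simple poles, so $h\in\mathcal E_{[k]}$. For a $0$-valid rule,

$$\operatorname{size}(c)\ge\int c\,h(H)\,d\nu=(1-\alpha)\int h(H)\,d\nu=(1-\alpha)\,\mathbb E\,V(G).\qquad∎$$

**Proof of Corollary 3.4.** The first two rows follow from Theorem 3.1. For Laplace noise, $H=|y-f(x)|$ and $V(t)=2t$. For Gaussian noise, $H=(y-f(x))^2/2$ and $V(t)=\sqrt{8t}$. The one-sided lengths come from the quantiles at temperature $1$.

For Pareto noise, average the rule over $x$ and express it in the variable $t=a\ln R$, which is exponential with mean $\tau_j$ in group $j$. Validity is then the same as in the tempered model with $V(t)=t$ and $N_j=\tau_j$. The size is $a^{-1}\int c(t)e^{t/a}dt$. The support statement in Theorem 3.1(b) bounds the optimum by $\exp((T+2T^{2/3})/a)$.

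For the lower bound, take $J$ from the proof of Theorem 3.1(a). Choose $J'\subset J$ with

$$T-4T^{2/3}-2\le T(J')\le T-4T^{2/3}.$$

Since $\Delta(J')\ge\Delta(J)$, inequality (3) holds for both sets. Let $g=h_J-h_{J'}$. For large $T$, Lemma A.2 gives $\int g\ge T^{2/3}-2$, together with $g\le1$ everywhere and $g\le1/T$ on $[0,T-6T^{2/3}]$. Hence

$$\int_{T-6T^{2/3}}^\infty c\ \ge\ \int cg-1\ \ge\ (1-\alpha)(T^{2/3}-2)-2\ \ge\ 1.$$

The size is therefore at least $a^{-1}\exp((T-6T^{2/3})/a)$. ∎

**Proof of Corollary 3.5.** Substitute Theorem 3.2 into Corollary 3.4. In these models, $\mathrm{OPT}_\epsilon$ does not depend on the group probabilities. ∎

**Proof of Corollary 3.6.** A rule depending on $(f(x),y)$ depends only on $y$, so the Laplace row of Corollary 3.4 applies. In every group, $|Y|$ and $X$ are i.i.d. exponential. Hence the interval $\{y:|y|\le x(1-\alpha)/\alpha\}$ has coverage exactly $1-\alpha$ in every group. Its expected length is $2(1-\alpha)\,\mathbb EX/\alpha$, and $\mathbb EX\le1$. ∎

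**Proof of Proposition 3.7.** Let $\bar p$ be the marginal density of $(X,Y)$, and let $c$ be the algorithm's rule averaged over the calibration data. For the test-time algorithm, Theorem 4.1 of BWW states that every $w$ in the span of $\Phi$ satisfies

$$\Big|\int w\,\big(c-(1-\alpha)\big)\,\bar p\,d\nu\Big|\le\frac k{n+1}\,\mathbb E\max_{i\le n+1}|w(X_i,Y_i)|.\tag{7}$$

Its proof also shows that the fit $\hat q_+$ on all $n+1$ points almost surely interpolates at most $k$ of them.

We extend (7) to the fit $\hat q$ on $n$ points by a leave-one-out argument, as in Gibbs et al. (2025b). Suppose the test score is strictly below $\hat q_+$ at the test point. Then $\hat q\ge\hat q_+$ there. Otherwise, a small step from $\hat q_+$ toward $\hat q$ would lower the test point's pinball loss without raising the total loss on the other points. The case of a score strictly above is symmetric. So the two algorithms agree unless $\hat q_+$ interpolates the test point. By exchangeability, (7) holds for $\hat q$ with an extra factor of $2$.

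Take $h(t)=\mathbb P[\sum_{j\le m}\tau_jE_j\ge t]$ and $w=h(H)/\bar p$. This lies in the span of $\Phi$, because $\Phi_j$ is proportional to $p_j/\bar p$. A Chernoff bound gives $h(t)\le4^me^{-3t/4}$, and we have $\bar p\ge\frac12e^{-2H}$. Therefore

$$\mathbb E\,w^{4/3}=\int h(H)^{4/3}\,\bar p^{-1/3}\,d\nu\le6\cdot2^{1/3}\cdot4^{4m/3}.$$

Since $\mathbb E\max_iw(X_i,Y_i)\le((n+1)\,\mathbb Ew^{4/3})^{3/4}$, the right side of (7) is at most $5k\,4^mn^{-1/4}$. The claim follows from $\operatorname{size}(c)\ge\int c\,h(H)\,d\nu$ and $\int h(H)\,d\nu=2\sum_{j\le m}\tau_j\ge m$. ∎

### A.2 Comparison with Previous Results

The growth we prove is not caused by BWW's use of a linear threshold. Suppose $q$ lies in the span of $\Phi$ and the rule $c^*=\mathbf 1\{1/\bar p\le q\}$ is $0$-valid. For any other $0$-valid rule $c$, we have $(c-c^*)(1-q\bar p)\ge0$ pointwise. Moreover, $q\bar p$ is a linear combination of the $p_j$. Integrating gives $\operatorname{size}(c)\ge\operatorname{size}(c^*)$, which is the generalized Neyman–Pearson argument.

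Thus, with the score $1/\bar p$, an exactly calibrated Kandinsky set already has size $\mathrm{OPT}_0$. To obtain smaller sets, one must permit overcoverage, accept a positive tolerance, or use covariates that carry more information about the group.

## B Proofs from Section 4

**Proof of Theorem 4.1.** Average the rule over $x$, so that it is a function of the residual, which we denote by $y$. Let $\varphi$ be the standard normal density and $L=\sqrt{2k}$.

*Lower bound.* For a $0$-valid rule, the entire function

$$F(z)=\int\big(c(y)-(1-\alpha)\big)\varphi(y-z)\,dy$$

vanishes at every $\mu_j$. It satisfies $|F(z)|\le e^{(\operatorname{Im}z)^2/2}$, and so $|F(z)e^{z^2/4}|\le e^{|z|^2/4}$.

Apply the maximum principle to $F(z)e^{z^2/4}/\prod_j(z-\mu_j)$ on the disc $|z|\le L$. For real $z$ in the disc, with $u=(|z|+1)^2/L^2$, this gives

$$|F(z)|\le e^{k/2-z^2/4}\Big(\frac{|z|+1}{L-1}\Big)^k=(ue^{1-u})^{k/2}\,e^{O(\sqrt k)}.$$

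The function $ue^{1-u}$ increases strictly to $1$ on $[0,1]$. Hence, for each fixed $\eta\in(0,1)$, $F$ tends to $0$ uniformly on $[-(1-\eta)L,(1-\eta)L]$. On the real line, $F+1-\alpha=c*\varphi\ge0$. Therefore

$$\operatorname{size}(c)=\int c*\varphi\ \ge\ 2(1-\eta)L\,(1-\alpha-o(1)).$$

*Upper bound.* Sort the means in increasing order, and let $\mathcal F_l$ be the span of $p_1,\dots,p_l$, with the $L_2(\mathbb R)$ norm. The operator $D=y+d/dy$ satisfies $Dp_j=\mu_jp_j$ and $DD^*-D^*D=2$.

Let $M_l$ be the norm of $D-\mu_l$ on $\mathcal F_l$, so that $M_1=0$. For $h\in\mathcal F_l$, the function $g=(D-\mu_l)h$ lies in $\mathcal F_{l-1}$, and

$$\|g\|^2=\langle h,(D-\mu_l)^*g\rangle\le\|h\|\sqrt{\|(D-\mu_l)g\|^2+2\|g\|^2}.$$

Thus $M_l^2\le(M_{l-1}+\mu_l-\mu_{l-1})^2+2$. By induction, $M_l\le\sqrt{2(l-1)}+\mu_l-\mu_1$. In particular,

$$\|Dh\|\le(L+4)\|h\|\qquad\text{for }h\in\mathcal F_k.\tag{8}$$

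The same bound holds if all the means are shifted by a common $\sigma\in[-1,1]$.

For nonzero $h\in\mathcal F_k$, the function $h_\sigma=e^{\sigma y}h$ lies in the span with shifted means. Integration by parts and (8) give

$$\Big|\frac d{d\sigma}\ln\|h_\sigma\|\Big|=\frac{|\langle h_\sigma,yh_\sigma\rangle|}{\|h_\sigma\|^2}=\frac{|\langle h_\sigma,Dh_\sigma\rangle|}{\|h_\sigma\|^2}\le L+4.$$

So $\|e^{\pm y}h\|\le e^{L+4}\|h\|$. With $A=\{|y|\le L+\ln k\}$, Cauchy–Schwarz yields $\int_{A^c}|h|=O(1/k)\|h\|$.

Next, $\|h'\|^2\le\|Dh\|^2+\|h\|^2=O(k)\|h\|^2$. Combining this with $\|h\|_\infty^2\le2\|h\|\|h'\|$ and $\|h\|^2\le\|h\|_\infty\|h\|_1$ gives $\|h\|=O(k^{1/4})\|h\|_1$. For large $k$, Lemma A.3 therefore applies with $\delta=O(k^{-3/4})$. It produces a $0$-valid rule of size at most $2(1-\alpha+o(1))(L+\ln k)$. ∎

**Proof of Theorem 4.2.** We may assume $\Lambda>0$. Define

$$F(s)=\mathbb E_X\left[\frac{\sum_y\big(c(X,y)-(1-\alpha)\big)e^{-sH(X,y)}}{\sum_ye^{-sH(X,y)}}\right].$$

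On the strip $|\operatorname{Im}s|<\pi/(2\Lambda)$, the arguments of the terms in the denominator lie in an arc of length at most $\pi/2$. The modulus of their sum is therefore at least $1/\sqrt2$ times the sum of their moduli. So $F$ is analytic on the strip, with $|F|\le\sqrt2$.

Validity gives $F(1/\tau_j)=0$ for every $j$, while $F(0)=\operatorname{size}(c)/|\mathcal Y|-(1-\alpha)$. The map $s\mapsto e^{\Lambda s}$ takes the strip conformally onto the right half-plane. By Lemma 2.4,

$$|F(0)|\le\sqrt2\prod_{j=1}^k\frac{e^{\Lambda/\tau_j}-1}{e^{\Lambda/\tau_j}+1}=\sqrt2\prod_{j=1}^k\tanh\frac\Lambda{2\tau_j}.\qquad∎$$
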